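# Worst-Case Denial-of-Service Attacks on Multi-Robot Consensus with Intermittent Communication: A Three-Halves Law for Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a denial-of-service (DoS) attacker can slow the consensus of $N$ damped double integrators. The undirected network must retain algebraic connectivity $\mu$ on average over every window of length $T$. Let $k$ be the ratio of the coupling gain to the damping gain, and put $a=k\mu T$ and $b=kNT$. Bahrami and Jafarnejadsani guarantee a decay rate of order $a/(T(1+b)^2)$, which cannot be improved for general persistently exciting matrices. Under a damping condition met by their suggested gains, we prove that graph Laplacians guarantee the order $a/(T(1+b)^{3/2})$. We construct periodic attacks that attain this order whenever $\sqrt b\le\mu\le(1-\varepsilon)(N-1)$, for fixed $\varepsilon>0$. For large networks with degrees at most $d$ and with $\mu/d$ bounded away from $0$ and $1$, we find the order of the worst rate for all $k$ and $T$. In the three-halves range above, with $b$ large, we also determine the worst $\mathcal L_2$ gain from $F\ge1/(kT)$ malicious agents, up to a factor of order $\ln(2N/F)$.

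## I. Introduction

Teams of mobile robots lose links because of motion, limited range and jamming, so their networks are seldom connected at every instant. A more realistic premise is that the Laplacian, averaged over any window of length $T$, has algebraic connectivity at least $\mu$. Bahrami and Jafarnejadsani [1] build on this premise a framework for detecting malicious agents during DoS attacks. Its quantitative core is [1, Prop. III.8], which gives a convergence rate and an input-output gain. The rate also sets the detection thresholds in [1, Thm. IV.6].

For coupling gain $\alpha$ and damping gain $\gamma$, write $k=\alpha/\gamma$, $a=k\mu T$ and $b=kNT$. The rate in [1] is any number below

$$
\lambda_\chi=-\frac{1-x}{2T}\ln(1-x)\ \asymp\ \frac{a}{T(1+b)^2},\qquad x=\frac a{1+b^2}. \tag{1}
$$

This paper determines how far (1) and the accompanying gain can be improved.

**Related work.** Estimate (1) comes from a lemma on persistently exciting matrices [2], transferred to double integrators as in [3]. Related analyses of consensus appear in [4], [5]. Chitour, Mason and Prandi [6, Thm. 1.1] studied $\dot x=-S(t)x$ with $S\succeq0$ and $aI\preceq\int_t^{t+T}S\preceq bI$. They proved that the worst rate is at most $Ca/(T(1+b^2))$ in every dimension at least two. Hence these matrix inequalities alone cannot lower the exponent $2$.

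Recent estimates based on the sign structure of consensus cover more general interactions, but their contraction per window is exponentially small in $b$ [7], [8]. Time-averaged spectral gaps are used for random walks on dynamic graphs in [9], and Nash inequalities for dynamic environments are developed in [10]. We know of no earlier bound for graph Laplacians with an exponent below $2$ uniformly in $N$, nor of matching examples.

Several of our tools are borrowed. The attacks use the classical principle of countercurrent heat exchange. Fritz and Rivera [11] analyze that principle for pairwise averaging, without time or connectivity constraints, and describe its history. Doubling a finite signal to obtain a periodic one also occurs in [6]. Our stability proof uses the convex clustering map of [12], Nash's argument [13], and an inequality in the spirit of the space-time Poincaré inequalities of [14].

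**Statement of contributions.** All results assume undirected graphs of maximum degree at most $d$ and the damping condition $\gamma^2\ge4\alpha d$. The setting of [1] is $d=N-1$.

In Section III, we bound the displacement of the agents by the energy they dissipate. This lowers the exponent in (1) from $2$ to $3/2$. It also gives a gain bound that depends on the number $F$ of malicious agents.

In Section IV, we construct periodic DoS attacks that attain the new rate up to a factor depending only on $\varepsilon$. They cover two ranges:

- $\varepsilon d\le\mu\le(1-\varepsilon)d$, with $N$ large and $d,k,T$ arbitrary;
- $d=N-1$ and $\sqrt b\le\mu\le(1-\varepsilon)d$, where $\mu/N$ may be arbitrarily small.

For $d=N-1$, large $b\le N^2$ and $kFT\ge1$, the same attacks match the $\mathcal L_2$ gain bound up to a logarithm.

Section V evaluates the results in two examples.

## II. Problem Formulation

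### A. Preliminaries

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual vector norms. We write $x^+$ for the entrywise positive part and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants. A subscript $\varepsilon$ allows dependence on $\varepsilon$ only.

**Communication topology.** A *schedule* assigns to each time $t$ a simple undirected graph $(\mathcal V,\mathcal E(t))$ on $\mathcal V=\{1,\dots,N\}$, $N\ge3$. It switches finitely often on bounded intervals. Its Laplacian is $L(t)$.

**Assumption 1.** Every graph of the schedule has maximum degree at most $d\in\{1,\dots,N-1\}$, and

$$
\frac1T\int_t^{t+T}L(s)\,ds\succeq\mu\Pi\qquad\text{for all }t\ge0, \tag{2}
$$

where $0<\mu\le d$. The set of these schedules is denoted by $\mathcal S$.

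Condition (2) is the $(\mu,T)$-PE connectivity of [1]. Taking traces shows that it forces $\mu\le dN/(N-1)$, so requiring $\mu\le d$ costs at most a constant factor.

### B. System dynamics

Let $p\in\mathbb R^N$ be the positions relative to the desired formation. The closed loop of [1] is

$$
\ddot p+\gamma\dot p+\alpha L(t)p=u,\qquad \alpha,\gamma>0. \tag{3}
$$

**Assumption 2.** The gains satisfy $\gamma^2\ge4\alpha d$.

Both assumptions are in force throughout. The choice $\gamma=\alpha N$, $\alpha\ge1$, suggested in [1], satisfies Assumption 2. Since $\|L\|\le2d$, we have $k\|L\|\le\gamma/2$.

We use the coordinates of [1], rescaled: $w=\dot p/\gamma$, $z=\Pi(p+w)$ and $y=(z,w)\in\mathbf 1^\perp\times\mathbb R^N$. Then $\|\Pi p\|\le\sqrt2\|y\|$ and

$$
\dot z=-kL(z-w)+\Pi u/\gamma,\qquad \dot w=-\gamma w-kL(z-w)+u/\gamma. \tag{4}
$$

The formation is reached exactly when $y\to0$.

### C. Adversary model

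**Deception attacks.** The input $u$ is supported on a fixed set $\mathcal A$ of at most $F$ malicious agents, where $1\le F\le N$.

**DoS attacks.** The attacker selects any schedule in $\mathcal S$. The attacks constructed below are periodic and use no state measurements.

### D. Problem statement

Let $\Phi$ be the transition matrix of (4). The worst decay rate is

$$
\Lambda^\star=\inf_{\mathcal S}\Big(-\limsup_{t\to\infty}\frac1t\ln\|\Phi(t,0)\|\Big).
$$

Let $\Gamma_q^\star(F)$ be the supremum, over $\mathcal S$ and $\mathcal A$, of the $\mathcal L_q$ gain from $u$ to $\Pi p$ at zero initial state. We seek the orders of these quantities. The answers involve

$$
M=\min\{kdT,\ \sqrt{kNT},\ N\},\qquad R=\frac{k\mu}{1+kdT\,M}. \tag{5}
$$

## III. Guaranteed Convergence Rate and Attack Gain

A link dissipates little energy only while its endpoints nearly agree. To satisfy (2) cheaply, the attacker must therefore move agents toward their future neighbors. The next definition measures the cost of such motion.

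**Definition III.1 (Transport and action).** Given a schedule, a *transport* on an interval $W$ consists of a continuous, piecewise $C^1$ path $\xi:W\to\mathbb R^N$ and piecewise continuous flows $f_{ij}=-f_{ji}$. The flows vanish off $\mathcal E(t)$ and satisfy $\dot\xi_i=k\sum_jf_{ij}$. The *action* is

$$
\mathcal J=k\int_W\sum_{\{i,j\}\in\mathcal E(t)}\big[(\xi_i-\xi_j)^2+f_{ij}^2\big]\,dt .
$$

An unforced solution of (4) gives the transport $\xi=z$, $f_{ij}=p_j-p_i$, whose action we call $\mathcal J_z$. Its energy $V=\|y\|^2$ satisfies

$$
-\dot V=2kz^\top Lz-2kw^\top Lw+2\gamma\|w\|^2\ \ge\ 2kz^\top Lz+\gamma\|w\|^2\ \ge\ 2k(z^\top Lz+w^\top Lw).
$$

Let $\Delta$ be the decrease of $V$ over $W$. Since $p^\top Lp\le2z^\top Lz+2w^\top Lw$, we obtain

$$
2k\int_Wz^\top Lz\le\Delta,\qquad \gamma\int_W\|w\|^2\le\Delta,\qquad \mathcal J_z\le\tfrac32\Delta. \tag{6}
$$

**Lemma III.2 (Displacement inequality).** *Every transport on $[t_1,t_2]$ with $t_2-t_1\le T$ satisfies*

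$$
\|\xi(t_2)-\xi(t_1)\|^2\le32(1+M)\,\mathcal J. \tag{7}
$$

*If $\xi(t)$ never has more than $r$ positive entries, where $r\in\{1,\dots,N\}$, then*

$$
\|\xi^+(t_2)-\xi^+(t_1)\|^2\le32\big(1+\min\{\sqrt{krT},r\}\big)\,\mathcal J. \tag{8}
$$

*Proof.* See Appendix A. ∎

For $d=N-1$, the Cauchy–Schwarz inequality gives (7) with a factor of order $b$, which leads to (1). The following heuristic explains the improvement to $\sqrt b$. Spread the agents evenly over a unit interval, and link only agents within distance $h$. Each then has about $Nh$ neighbors and speed at most about $kNh^2$. Crossing the interval in time $T$ requires $h\gtrsim b^{-1/2}$, and it dissipates a fraction of order $h$ of the energy. The proof shows that uneven or moving clusters do no better.

**Theorem III.3 (Guaranteed rate).** *For every schedule in $\mathcal S$ and $u=0$,*

$$
\|y(t)\|\le1.01\,e^{-R(t-t_0)/800}\|y(t_0)\|,\qquad t\ge t_0\ge0 .
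$$

*In particular, $\Lambda^\star\ge R/800\ge a/\big(800\,T(1+b^{3/2})\big)$.*

*Proof.* See Appendix B. ∎

**Theorem III.4 (Guaranteed gain under concurrent attacks).** *For every $1\le q\le\infty$,*

$$
\Gamma_q^\star(F)\le C\min\left\{\frac1{\gamma R},\ \frac{1+kdT\big(1+\sqrt{kFT}\,\ln(2N/F)\big)}{\alpha\mu}\right\}.
$$

*Proof.* See Appendix C. ∎

The constants are not optimized. The improvement over (1) is one of order, and (1) is numerically better for moderate $b$.

## IV. Worst-Case DoS Attacks

### A. From transports to slow modes

A transport need not solve (4), so it is much easier to design than a trajectory. The next lemma shows that designing a transport suffices.

Call a schedule on $[0,T/2]$ together with a transport an *$\eta$-design* if its degrees are at most $d$ and

$$
\frac2T\int_0^{T/2}L\succeq\mu\Pi,\qquad \mathcal J\le\eta\,\|\Pi\xi(0)\|^2,\qquad \Pi\xi(0)\ne0 .
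$$

**Lemma IV.1 (Slow modes).** *Suppose that $\gamma T\ge1$ and that an $\eta$-design exists with $\eta\le10^{-5}$. Run its schedule forward, then backward, and repeat. The resulting schedule belongs to $\mathcal S$ and has decay rate at most $850\eta/T$. Moreover,*

$$
\Gamma_2^\star(F)\ge c\,\sqrt{F/N}\ \frac{T}{\gamma\eta}.
$$

*Proof.* See Appendix D. ∎

### B. Two constructions

The first attack keeps most agents together in a hub. The others travel away from the hub and back, as on a conveyor belt. Outgoing and returning groups pull each other along.

**Proposition IV.2 (A single belt).** *Let $0<\varepsilon\le1/2$, $\mu\le(1-\varepsilon)d$ and $M\ge16/\varepsilon$. There is an $\eta$-design with $\eta\le C/(\varepsilon^2M)$. If $d=N-1$, every pair of agents is linked for at least a fraction $1-\varepsilon$ of the time.*

*Proof.* See Appendix E. ∎

This bound does not decrease with $\mu$. The second attack recovers the missing factor $\mu/N$. It uses belts at many dyadic scales, with few agents on the long belts and many on the short ones.

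**Proposition IV.3 (A hierarchy of belts).** *Let $d=N-1$ and $1\le\sqrt b\le\mu\le N/1200$. There is an $\eta$-design with $\eta\le C\mu/(N\sqrt b)$.*

*Proof.* See Appendix F. ∎

### C. Optimality

**Theorem IV.4 (Order of the worst rate).** *For each $0<\varepsilon\le1/2$ there are constants $C_\varepsilon,M_\varepsilon$ with the following property. Suppose that $\mu\le(1-\varepsilon)d$ and that one of these conditions holds:*

*(i) $\mu\ge\varepsilon d$ and $N\ge M_\varepsilon$;*

*(ii) $d=N-1$ and $\mu\ge\sqrt b$.*

*Then*

$$
R/800\le\Lambda^\star\le C_\varepsilon R .
$$

*If also $M\ge M_\varepsilon$, then $\Gamma_2^\star(F)\ge\sqrt{F/N}/(C_\varepsilon\gamma R)$.*

*Proof.* See Appendix G. ∎

When $kdT\le1$, we have $R\asymp k\mu$. When $kdT\ge1$, there are three regimes:

| Range of $kT$ | Order of $R$ |
|---|---|
| $kT\le N/d^2$ | $\mu/(kd^2\,T^2)$ |
| $N/d^2\le kT\le N$ | $\mu/(d\sqrt{kN}\,T^{3/2})$ |
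| $kT\ge N$ | $\mu/(dN\,T)$ |

The quadratic regime has substantial width only when $d\ll N$.

**Corollary IV.5 (The three-halves law).** *Let $d=N-1$ and $b\le N^2$, and assume the hypotheses of Theorem IV.4. Then*

$$
\Lambda^\star\asymp_\varepsilon\frac{a}{T(1+b)^{3/2}} . \tag{9}
$$

*If, in addition, $kFT\ge1$ and $b$ exceeds a constant depending on $\varepsilon$, then*

$$
c_\varepsilon\frac{NT}{\gamma\mu}\sqrt{kFT}\ \le\ \Gamma_2^\star(F)\ \le\ C\,\frac{NT}{\gamma\mu}\sqrt{kFT}\,\ln\frac{2N}F . \tag{10}
$$

*Proof.* Here $kdT\asymp b$ and $M\asymp\min\{b,\sqrt b\}$. Substitute these into Theorems III.4 and IV.4, using $b/(\alpha\mu)=NT/(\gamma\mu)$. ∎

For fixed $a$ and $b$ with $0<a<(1-\varepsilon)b$, the hypotheses hold through (ii) for all large $N$. In this range, (9) is therefore the best possible order for a bound that, like (1), depends only on $a$, $b$ and $T$.

**Remark IV.6.** The statement in [1] also asks that outages not fill a whole window. For $d=N-1$, one may switch on all links for an arbitrarily short part of a design. This preserves (2) and changes the action arbitrarily little, so the examples can meet that requirement too.

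## V. Examples

**Example 1 (The gains suggested in [1]).** Take $\gamma=\alpha N$ with $\alpha\ge1$, $d=N-1$, $\mu=N/2$ and $N$ large. Then $b=T$, and (1) has order $T^{-2}$ for $T\ge1$. The true worst rate has order $T^{-3/2}$ for $1\le T\le N^2$, and order $1/(NT)$ for $T\ge N^2$.

The gain constant in [1] is at least $2kN/\lambda_\chi^2$, so it grows at least like $T^4$. For large $T$ with $N/F\le T\le N^2$, the true worst gain to the position error is $\gamma^{-1}\sqrt{F/N}\,T^{3/2}$, up to constants and the logarithm in (10).

**Example 2 (Nearly perfect links).** Fix $k$ and $T$, take $d=N-1$, and let $N$ grow, with gains satisfying Assumption 2. The intact complete graph has decay rate at least $kN$. Proposition IV.2 and Lemma IV.1 give an attack that leaves every link available for 99% of every window, yet has decay rate $O(N^{-1/2})$. By Theorem III.3, no attack with that availability achieves a smaller order.

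## VI. Conclusions

Under the damping condition $\gamma^2\ge4\alpha d$, the exponent $2$ in the rate of [1] can be lowered to $3/2$, and no further uniformly in $N$. In the range of (10), the same exponent governs how a DoS attack amplifies a deception attack. We have not determined whether the logarithm in (10) is necessary, nor the order of the worst rate outside the ranges of Theorem IV.4.

## Appendix A. Proof of Lemma III.2

For $\beta>0$ and $x\in\mathbb R^r$, consider the convex clustering map

$$
P(x)=\arg\min_{\hat x}\ \tfrac12\|\hat x-x\|^2+\beta\sum_{i<j}|\hat x_i-\hat x_j| .
$$

It merges crowded coordinates. This lets us build a test function that ignores flows inside dense clusters.

**Lemma A.1.** *The map $P$ has the following properties.*

*(i) $\|P(x)-x\|_\infty\le\beta r$.*

*(ii) $P$ is nonexpansive in $\|\cdot\|_1$ and in $\|\cdot\|_\infty$.*

*(iii) For each $i$ and $h>0$, at most $2h/\beta$ indices $j$ satisfy both $|x_j-x_i|\le h$ and $P_j(x)\ne P_i(x)$. There are none if $h\le\beta$.*

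*(iv) For each $\theta\in\mathbb R$, the map $x\mapsto(P(x)-\theta\mathbf 1)^+$ is the gradient of a permutation-invariant $C^1$ function.*

*Proof.* The point $\hat x=P(x)$ is characterized by

$$
x_i=\hat x_i+\beta\sum_{j\ne i}s_{ij},\qquad s_{ij}=-s_{ji}\in[-1,1],\qquad s_{ij}=1\ \text{ if }\hat x_i>\hat x_j. \tag{11}
$$

This gives (i).

For (ii), let $e=P(x')-P(x)$. If $e_i>e_j$, then $s'_{ij}\ge s_{ij}$. Hence every nondecreasing function $\phi$ satisfies

$$
\sum_i\phi(e_i)(x_i'-x_i-e_i)=\beta\sum_{i<j}\big(\phi(e_i)-\phi(e_j)\big)(s'_{ij}-s_{ij})\ge0 .
$$

Taking $\phi=\operatorname{sgn}$ gives $\|e\|_1\le\|x'-x\|_1$. Taking the indicator of $[\max_ie_i,\infty)$ gives $\max_ie_i\le\|x'-x\|_\infty$. Exchanging $x$ and $x'$ completes (ii).

For (iii), suppose that $m$ indices $j$ have $\hat x_j>\hat x_i$, and let $U$ be a nonempty set of them. By (11), $x_i\le\hat x_i+\beta(r-1-2m)$. When (11) is summed over $U$, the terms internal to $U$ cancel, so

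$$
\frac1{|U|}\sum_{j\in U}x_j\ \ge\ \hat x_i+\beta\big[(r-m)-(m-|U|)\big]\ \ge\ x_i+\beta(|U|+1).
$$

If $x_j\le x_i+h$ on $U$, then $|U|+1\le h/\beta$. Indices with $\hat x_j<\hat x_i$ are treated symmetrically.

For (iv), add $\theta\sum_i\hat x_i$ to the objective and impose $\hat x\ge0$. The point $(P(x)-\theta\mathbf 1)^+$ satisfies the new optimality conditions, with the same $s_{ij}$ and with multipliers $(\theta-P_i(x))^+$. It is therefore the proximal map of a closed, convex, permutation-invariant function $\Theta$. By Moreau's theorem [15], that map is the gradient of the $C^1$ function $x\mapsto\max_{\hat x}[\langle x,\hat x\rangle-\frac12\|\hat x\|^2-\Theta(\hat x)]$. ∎

We now prove (8). Put $g=\xi^+(t_2)-\xi^+(t_1)$. Fix $\delta>0$, $\beta>0$ and $\sigma\in\{-1,0,1\}^N$.

**Step 1: A test function.** Let $G$ be the function in Lemma A.1(iv) with $\theta=\beta r+2\delta$. By (i),

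$$
(x_i-2\beta r-2\delta)^+\le\partial_iG(x)\le(x_i-2\delta)^+ . \tag{12}
$$

Consider the open set of $x\in\mathbb R^N$ that have at most $r$ entries $\ge\delta$. For such $x$, choose a set $U$ of $r$ indices containing those entries, and define

$$
H(x)=\frac{G(x_U+\delta\sigma_U)-G(x_U)}\delta=\int_0^1\big\langle\sigma_U,\nabla G(x_U+s\delta\sigma_U)\big\rangle\,ds .
$$

By (12), $G$ is unchanged when a coordinate varies within $(-\infty,2\delta]$. Since $G$ is also permutation invariant, $H$ does not depend on the choice of $U$. One choice works in a neighborhood of each point, so $H$ is $C^1$.

At $x=\xi(t)$, choose $U$ to contain all positive entries. By (12), for $i\in U$ the corresponding entry of $\nabla G(x_U+s\delta\sigma_U)$ lies between $x_i^+-2\beta r-3\delta$ and $x_i^+$. Therefore

$$
\langle\sigma,g\rangle\le H(\xi(t_2))-H(\xi(t_1))+(2\beta r+3\delta)\|\sigma\|_1. \tag{13}
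$$

**Step 2: Its derivative.** Let $e=\nabla H(\xi(t))$. It vanishes off $U$, and on $U$ it equals $[\nabla G(\xi_U+\delta\sigma_U)-\nabla G(\xi_U)]/\delta$. Lemma A.1(ii) gives $\|e\|_\infty\le1$ and $\|e\|_1\le\|\sigma\|_1$. By (12), $e_i\ne0$ implies $\xi_i>\delta$. Also,

$$
\frac d{dt}H(\xi)=k\sum_{\{i,j\}\in\mathcal E(t)}(e_i-e_j)f_{ij}.
$$

Put $m_{ij}=\max\{|\xi_i-\xi_j|,|f_{ij}|\}$, and call an edge *short* if $m_{ij}\le\delta$. Any other edge contributes at most $2km_{ij}$.

Consider a short edge with $e_i\ne e_j$. Both endpoints have positive values, so both lie in $U$. Moreover, $P$ separates them either at $\xi_U$, where their distance is at most $\delta$, or at $\xi_U+\delta\sigma_U$, where it is at most $3\delta$. By Lemma A.1(iii), each vertex meets at most $8\delta/\beta$ such edges, and none if $\beta=3\delta$. The short edges thus contribute at most $k\delta(8\delta/\beta)\|\sigma\|_1$ in total, and nothing if $\beta=3\delta$.

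Choose the better of $\beta=2\delta\sqrt{kT/r}$ and $\beta=3\delta$. With $K=3+8\min\{\sqrt{krT},r\}$, inequality (13) gives

$$
\langle\sigma,g\rangle-K\delta\|\sigma\|_1\le2k\int_{t_1}^{t_2}\sum_{\mathcal E(t)}m_{ij}\,1_{\{m_{ij}>\delta\}}\,dt .
$$

**Step 3: Integration over scales.** Take $\sigma_i=\operatorname{sgn}(g_i)$ if $|g_i|>K\delta$, and $\sigma_i=0$ otherwise. The left side becomes $\sum_i(|g_i|-K\delta)^+$. Integrating over $\delta\in(0,\infty)$ yields

$$
\frac{\|g\|^2}{2K}\le2k\int_{t_1}^{t_2}\sum_{\mathcal E(t)}m_{ij}^2\,dt\le2\mathcal J ,
$$

which proves (8).

For (7), add a constant to $\xi$ so that all entries remain positive, and apply (8) with $r=N$. This covers the last two terms in the definition of $M$. For the first, $\|\dot\xi\|^2\le2k^2d\sum_{\mathcal E(t)}f_{ij}^2$ gives $\|\xi(t_2)-\xi(t_1)\|^2\le2kdT\mathcal J$. ∎

## Appendix B. Proof of Theorem III.3

Let $W=[t,t+T]$ and $\Delta=V(t)-V(t+T)$. For any continuous path $\varphi$ and any $s\in W$, condition (2) and $\|L\|\le2d$ give

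$$
k\mu T\|\Pi\varphi(s)\|^2\le2k\int_W\varphi^\top L\varphi+4kdT\sup_{s'\in W}\|\varphi(s')-\varphi(s)\|^2 . \tag{14}
$$

Take $\varphi=z$. By (6) and (7),

$$
k\mu T\|z(s)\|^2\le\big(1+192\,kdT(1+M)\big)\Delta .
$$

Since $\gamma\ge4k\mu$, (6) also gives $k\mu\int_W\|w\|^2\le\Delta/4$.

Note that $kdT\le1+kdTM$, because $M<1$ implies $kdT<1$. Averaging over $s$ and using that $V$ is nonincreasing, we get

$$
k\mu T\,V(t+T)\le384(1+kdTM)\Delta .
$$

Thus $V(t+T)\le V(t)/(1+RT/384)$. Since $RT\le1$, this is at most $e^{-RT/400}V(t)$. Iterating, and using monotonicity on the last incomplete window, proves the theorem. ∎

## Appendix C. Proof of Theorem III.4

The first bound follows from Theorem III.3, variation of constants in (4), and Young's convolution inequality.

For the second, consider the unforced solution with $p(t_0)=0$ and with $w(t_0)$ a unit vector supported on $\mathcal A$. Up to the factor $1/\gamma$, these solutions are the impulse responses. They have $V(t_0)\le2$.

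**Step 1: A bound on $\|z\|_1$.** With $p'=p+2w$,

$$
\dot p=\tfrac\gamma2(p'-p),\qquad \dot p'=\tfrac\gamma2(p-p')-2kLp .
$$

Since $2kd\le\gamma/2$, this system has nonnegative off-diagonal coefficients and zero column sums. Its transition matrices are column stochastic, so $\|p\|_1+\|p'\|_1\le2\sqrt F$ at all later times. As $z=\Pi(p+p')/2$, we obtain $\|z\|_1\le B:=2\sqrt F$.

**Step 2: A Nash-type inequality.** For integers $m\ge0$, put

$$
D_m=1+kdT\Big(1+\sqrt{kT\min\{N,4^mF\}}\Big).
$$

We claim that on any window $W=[t,t+T]$ with $t\ge t_0$,

$$
V(t+T)\ge4^{-m}\quad\Longrightarrow\quad k\mu T\,V(t+T)\le CD_m\Delta . \tag{15}
$$

If $\|w\|^2\ge V/2$ throughout $W$, this follows from (6) and $\gamma\ge4k\mu$. Otherwise, choose $s\in W$ with $\|z(s)\|^2\ge V(t+T)/2$. Set

$$
\theta=\frac{\|z(s)\|^2}{4B},\qquad \varphi=(z-\theta\mathbf 1)^+-(-z-\theta\mathbf 1)^+ .
$$

At any time, at most $B/\theta\le32\cdot4^mF$ entries of $z$ exceed $\theta$ in absolute value. Apply (8) to the two transports $(\pm z-\theta\mathbf 1,\pm f)$ with $r=\min\{N,32\cdot4^mF\}$. This gives

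$$
\|\varphi(s')-\varphi(s)\|^2\le C(1+\sqrt{krT})\Delta,\qquad s'\in W .
$$

Each $\varphi_i$ is the same $1$-Lipschitz function of $z_i$, so $\varphi^\top L\varphi\le z^\top Lz$. Finally, $\|z(s)-\varphi(s)\|^2\le\theta B=\|z(s)\|^2/4$, so $\|\Pi\varphi(s)\|\ge\|z(s)\|/2$. Now (14) and (6) yield (15).

**Step 3: Summation.** By (15) and $k\mu T\le D_m$, the energy falls from $4^{1-m}$ to $4^{-m}$ within time $\tau_m=CD_m/(k\mu)$. Hence $\|y(t)\|\le\kappa(t-t_0)$, where $\kappa$ takes the values $2^{1-m}$ on successive intervals of lengths $\tau_m$. The function $\kappa$ does not depend on $t_0$ or $w(t_0)$.

Since $\sum_{m\ge0}\min\{2^{-m}\sqrt N,\sqrt F\}\le C\sqrt F\ln(2N/F)$,

$$
\int_0^\infty\kappa\le\frac C{k\mu}\Big[1+kdT\big(1+\sqrt{kFT}\ln(2N/F)\big)\Big].
$$

By Young's inequality, the gain is at most $(\sqrt2/\gamma)\int_0^\infty\kappa$. As $\gamma k=\alpha$, this is the second bound. ∎

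## Appendix D. Proof of Lemma IV.1

The extended schedule has period $T$ and the same average Laplacian as the design, so it lies in $\mathcal S$. Transports preserve the mean of $\xi$. We may therefore assume that $\xi\perp\mathbf 1$ and that $z_0=\xi(0)$ is a unit vector. Put $\tau=T/2$.

**Step 1: A true solution loses little energy.** Let $(z,w)$ be the unforced solution starting at $(z_0,0)$, and let $\Delta=1-V(\tau)$. Since $\frac d{dt}\|\xi\|^2=2k\sum_{\mathcal E(t)}(\xi_i-\xi_j)f_{ij}$, we have $\|\xi(\tau)\|^2\le1+\eta$. Also,

$$
\frac d{dt}\langle\xi,z\rangle=k\sum_{\mathcal E(t)}\big[f_{ij}(z_i-z_j)-(\xi_i-\xi_j)(p_i-p_j)\big].
$$

By Cauchy–Schwarz and (6), $\langle\xi(\tau),z(\tau)\rangle\ge1-\sqrt{3\eta\Delta/2}$. Consequently,

$$
0\le\|\xi(\tau)-z(\tau)\|^2\le\eta-\Delta+\sqrt{6\eta\Delta}\le4\eta-\Delta/2 ,
$$

so $\Delta\le8\eta$. Furthermore,

$$
\frac d{dt}\|w\|^2\le kz^\top Lz+3kw^\top Lw-2\gamma\|w\|^2\le kz^\top Lz ,
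$$

so $\|w(\tau)\|^2\le\Delta/2$. It follows that

$$
\|z(\tau)\|^2-\|w(\tau)\|^2\ge1-16\eta. \tag{16}
$$

**Step 2: The period map has an eigenvalue near one.** Let $A(t)$ be the system matrix of (4) on $\mathbf 1^\perp\times\mathbb R^N$, and let $\Sigma=\operatorname{diag}(I,-I)$. Then $\Sigma A(t)$ is symmetric. With $\Phi_0=\Phi(\tau,0)$, the reversed schedule therefore has transition matrix $\Sigma\Phi_0^\top\Sigma$. The period map is

$$
\Psi=\Sigma\Phi_0^\top\Sigma\Phi_0=\begin{pmatrix}X&Y\\-Y^\top&Z\end{pmatrix},
$$

where $X$ and $Z$ are symmetric. Since $V$ is nonincreasing, $\|\Psi\|\le1$. By (16), $z_0^\top Xz_0\ge1-16\eta$, and hence $\|Y^\top z_0\|^2\le32\eta$.

To bound $Z$, start an unforced solution at $(0,w_0)$ with $\|w_0\|=1$. By (4), $\|\dot w\|\le2\gamma$. By (6), the energy lost by time $T\ge1/\gamma$ is at least $\gamma\int_0^{1/(2\gamma)}(1-2\gamma t)^2dt=1/6$. Thus $\|Z\|\le\sqrt{5/6}<0.92$.

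For $\varrho\in[0.96,1]$, we now have $0\prec(\varrho I-Z)^{-1}\preceq25I$. The Schur complement of $Z-\varrho I$ in $\Psi-\varrho I$ is the symmetric matrix

$$
S(\varrho)=X-\varrho I-Y(\varrho I-Z)^{-1}Y^\top .
$$

It satisfies $S(1)\preceq0$ and $z_0^\top S(\varrho)z_0\ge1-\varrho-816\eta$. By continuity, its largest eigenvalue vanishes at some $\varrho\in[1-816\eta,1]$. That $\varrho$ is an eigenvalue of $\Psi$. Writing $\varrho=e^{-\lambda T}$, we get $\lambda\le850\eta/T\le\gamma/2$. Theorem III.3 gives $\lambda>0$.

**Step 3: The gain.** Take the solution starting at a corresponding real eigenvector. Since $\mathbf 1^\top w$ decays like $e^{-\gamma t}$ and $\lambda<\gamma$, it is zero. Hence $p=z-w$ is orthogonal to $\mathbf 1$ and solves (3) with $u=0$.

The functions $\hat p=e^{\lambda t}p$ and $\hat w=e^{\lambda t}w$ are $T$-periodic, and $\hat p$ solves (3) with

$$
u=(\lambda^2+\gamma\lambda)\hat p+2\gamma\lambda\hat w .
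$$

Multiply $\dot{\hat w}=-(\gamma-\lambda)\hat w-kL\hat p$ by $\hat w^\top$ and integrate over a period. In $\mathcal L_2[0,T]$ this gives $\|\hat w\|\le\|\hat p\|$. Thus $\hat p\ne0$ and $\|u\|\le4\gamma\lambda\|\hat p\|$.

Apply this input from zero initial state for many periods. The transient decays by Theorem III.3, so the gain with inputs at all agents is at least $1/(4\gamma\lambda)$.

Finally, partition $\mathcal V$ into $\lceil N/F\rceil$ sets of size at most $F$. By superposition and Cauchy–Schwarz, the gain with inputs at all agents is at most $\sqrt{\lceil N/F\rceil}\,\Gamma_2^\star(F)$. ∎

## Appendix E. Proof of Proposition IV.2

**A mixing routine.** On any set of $m\ge2$ agents there is a graph of maximum degree at most $d$ that contains at least a fraction $d/N$ of all pairs. If $m\le d+1$, take the complete graph. Otherwise, take a graph in which all degrees equal $d$, except possibly one equal to $d-1$. Its density is at least $(md-1)/(m(m-1))\ge d/m$. Running all relabelings of this graph for equal times links every pair for the same fraction of the time, which is at least $d/N$.

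**The design.** Put

$$
n=\lfloor M/2\rfloor,\qquad s=\lfloor N/n\rfloor,\qquad d'=\min\{s,d\},\qquad \ell=\lfloor\varepsilon n/4\rfloor .
$$

Then $n\ge M/4$, $s\ge N/(2n)$ and $\ell\ge\max\{1,\varepsilon n/8\}$. Moreover, $kdT\ge2n$ and $ksT\ge M^2/(2n)\ge2n$. Hence $1/(kd')\le T/(2n)$.

Form $n$ groups of $s$ agents, indexed by $\mathbb Z_n$. Any remaining agents keep the value $\xi_i=0$. Define $\phi$ on $\mathbb Z_n$ by $\phi(j)=\ell-|j|$ for $-\ell\le j\le\ell$, and $\phi=0$ elsewhere. Divide $[0,T/2]$ into $n$ equal steps. In step $m=0,\dots,n-1$, group $g$ has *phase* $g+m$ and moves from $\phi(g+m)$ to $\phi(g+m+1)$.

For $j=0,\dots,\ell-1$, the groups of phases $j$ and $-j-1$ must exchange the values $\ell-j$ and $\ell-j-1$. Join them by a $d'$-regular bipartite graph for the first $1/(kd')$ time units of the step. On each edge, send unit flow from the descending group to the ascending one. The groups move at speed $kd'$ and complete the exchange.

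All other agents have value $0$ throughout the step. They form the hub and run the mixing routine with zero flow.

**Connectivity.** Each agent is outside the hub for at most $2\ell$ steps. Each pair is thus in the hub for at least a fraction $1-4\ell/n\ge1-\varepsilon$ of the time. The average Laplacian is at least $(1-\varepsilon)(d/N)N\Pi\succeq\mu\Pi$. When $d=N-1$, the hub is a clique, which gives the claim about link availability.

**Action.** Hub edges cost nothing. An exchange uses $sd'$ edges for time $1/(kd')$, with $|\xi_i-\xi_j|\le1$ and $|f_{ij}|=1$, so it costs at most $2s$. Hence $\mathcal J\le2sn\ell$. Initially each of the values $0,\dots,\ell$ is held by at least $s$ agents, so $\|\Pi\xi(0)\|^2\ge s\ell^3/12$. We may take $\eta=24n/\ell^2\le C/(\varepsilon^2M)$. ∎

## Appendix F. Proof of Proposition IV.3

**Step 1: Belts and stations.** Put $\nu=\lceil72\mu\rceil\le N/16$ and $n_j=\nu(j+1)^6$. Let $\ell\ge0$ be the largest integer with $K:=2^\ell n_\ell\le N/16$. By maximality, $K\ge N/2048$.

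For $0\le j\le\ell$, assign a *belt* of $4n_j$ agents to each of the $2^j$ dyadic intervals of length $2^{-j}$ in $[0,1]$. We say that these intervals and belts have level $j$. The belts use at most $8K\le N/2$ agents.

The level of a point $x\in2^{-\ell}\mathbb Z\cap[0,1]$ is the least $j\ge0$ with $2^jx\in\mathbb Z$. At each point of level $j$, place a *station* of

$$
s_j=\big\lfloor N2^{-j}(j+1)^{-2}/8\big\rfloor
$$

motionless agents. The stations use fewer than $N/2$ agents. Add all unused agents to the station at $0$. Since $N2^{-j}\ge16n_j$,

$$
s_j\ge\nu,\qquad s_j\ge N2^{-j}(j+1)^{-2}/16 . \tag{17}
$$

Both end stations of a level-$j$ interval have at least $s_j$ members.

Let $\psi$ be the $4$-periodic function that equals $t$, $1$, $3-t$ and $0$ on $[0,1]$, $[1,2]$, $[2,3]$ and $[3,4]$, respectively. Agent $m\in\{0,\dots,4n_j-1\}$ of the belt on $[x,x+2^{-j}]$ follows

$$
\xi(t)=x+2^{-j}\psi(m/n_j+8t/T),\qquad 0\le t\le T/2 .
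$$

It rests at each endpoint for a quarter of the time, and otherwise moves at speed $v_j=8\cdot2^{-j}/T$. Link all agents that rest at the same point, with zero flow. These links have no action.

**Step 2: Flows that produce the motion.** Divide each level-$j$ interval into $n_j$ equal *cells*. Except at finitely many times, each cell contains exactly one rising and one falling agent of its belt. Level $\ell$ has $K$ cells in total. Put $h_j=(2^jb)^{-1/2}$. Since $n_j\ge\sqrt b\ge1$,

$$
1/K\le2^{-j}/n_j\le h_j\le1 .
$$

For each level-$j$ cell, fix $r_j=\lceil Kh_j\rceil\le\min\{K,2Kh_j\}$ consecutive level-$\ell$ cells whose union meets it. The rising level-$\ell$ agents currently in those cells are its *relays*. They lie within distance $3h_j$ of both agents of the cell.

For each relay, send flow $v_j/(kr_j)$ from the falling agent to the relay, and on from the relay to the rising agent. Activate the links used. If the relay is the rising agent itself, use only the first link. Relaying has zero net effect on a relay, so the superposed flows give exactly the prescribed velocities. The graph changes finitely often.

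Each link is used at most twice, once with each endpoint as the relay. A level-$j$ use has length at most $3h_j$ and flow $v_j/(kr_j)\le8(N/K)h_j\le Ch_j$. There are $2^jn_j$ cells of level $j$, each with at most $2r_j\le CNh_j$ links. Therefore

$$
\mathcal J\le CkT\sum_{j=0}^\ell2^jn_jNh_j^3=\frac C{\sqrt b}\sum_{j=0}^\ell2^{-j/2}n_j\le\frac{C\mu}{\sqrt b}.
$$

The stations at $0$ and $1$ each have at least $N/16$ agents, so $\|\Pi\xi(0)\|^2\ge N/32$. This gives the required $\eta$.

**Step 3: Connectivity.** Let $\bar L$ be the average Laplacian over $[0,T/2]$. Pairs within a station have weight $1$. A belt agent has weight at least $1/4$ to every member of its two end stations.

Fix $\varphi\in\mathbb R^N$ and put $E=\varphi^\top\bar L\varphi$. Let $\bar\varphi(x)$ be the mean of $\varphi$ over the station at $x$. After subtracting a constant, assume $\bar\varphi(0)=0$. For every agent $i$,

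$$
\sum_{l\in\text{station }x}(\varphi_i-\varphi_l)^2\ge|\text{station }x|\,\big(\varphi_i-\bar\varphi(x)\big)^2 . \tag{18}
$$

Let $x_i$ be the location of the station of agent $i$, or the left endpoint of its belt. By (17) and (18),

$$
\sum_i\big(\varphi_i-\bar\varphi(x_i)\big)^2\le4E/\nu . \tag{19}
$$

For a level-$j$ interval $I$, let $\delta_I$ be the increment of $\bar\varphi$ across $I$. Applying (18) at both ends shows that the links from its belt to its end stations contribute at least $s_jn_j\delta_I^2/2$ to $E$. With $B^2=32E/(N\nu)$, (17) gives

$$
2^{-j}\sum_{I\text{ of level }j}\delta_I^2\le B^2(j+1)^{-4}.
$$

In particular, $|\bar\varphi(1)|\le B$.

Define $\varphi^{(j)}(x)=\bar\varphi(2^{-j}\lfloor2^jx\rfloor)$ on $[0,1)$, so that $\varphi^{(0)}=0$. The difference $\varphi^{(j)}-\varphi^{(j-1)}$ vanishes on the left half $I$ of each level-$(j-1)$ interval and equals $\delta_I$ on the right half. Its $L^2$ norm is thus at most $B(j+1)^{-2}$. Summing over levels gives $\|\varphi^{(j)}\|_{L^2}\le B$, that is,

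$$
\sum_{x\in2^{-j}\mathbb Z\cap[0,1)}\bar\varphi(x)^2\le2^jB^2 .
$$

Consequently,

$$
\sum_i\bar\varphi(x_i)^2\le B^2\Big(s_0+\sum_{j=0}^\ell2^j(4n_j+s_j)\Big)\le NB^2=32E/\nu .
$$

Together with (19), this yields $\|\Pi\varphi\|^2\le\|\varphi\|^2\le72E/\nu\le E/\mu$. Hence $\bar L\succeq\mu\Pi$. ∎

## Appendix G. Proof of Theorem IV.4

The lower bound on $\Lambda^\star$ is Theorem III.3. Let $M_\varepsilon\ge16/\varepsilon$ be a large constant, fixed in the first case below.

**Case $M\ge M_\varepsilon$.** Here $\gamma T\ge4kdT\ge1$, $b\ge1$ and $RT\ge\mu/(2dM)$.

Under (i), or under (ii) with $\mu>N/1200$, we have $\mu/d\ge\min\{\varepsilon,1/1200\}$, and we use Proposition IV.2. Under (ii) with $\mu\le N/1200$, we use Proposition IV.3. In either case we obtain a design with

$$
\eta\le C'_\varepsilon\,\frac{\mu}{dM}\le2C'_\varepsilon RT ,
$$

where $C'_\varepsilon$ does not depend on $M_\varepsilon$. Choose $M_\varepsilon\ge10^5C'_\varepsilon$, so that $\eta\le10^{-5}$. Lemma IV.1 then gives both the rate bound and the gain bound.

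**Case $M<M_\varepsilon$.** Either hypothesis implies $M\ne N$. Hence $kdT\le M_\varepsilon^2$ and $R\ge k\mu/(1+M_\varepsilon^3)$. It suffices to show that $\Lambda^\star\le2k\mu$.

Run the mixing routine of Appendix E on all of $\mathcal V$, diluted with the empty graph so that the average Laplacian is exactly $\mu\Pi$. Repeating this with period $T/m$ gives a schedule in $\mathcal S$ for every integer $m\ge1$. By the Lie product formula, $\Phi(T,0)$ converges as $m\to\infty$ to the transition matrix for the constant Laplacian $\mu\Pi$. Since $\gamma^2\ge4\alpha\mu$, the polynomial $s^2+\gamma s+\alpha\mu$ has a root in $[-2k\mu,0)$. Continuity of the spectral radius now gives $\Lambda^\star\le2k\mu$. ∎

## References

[1] R. Bahrami and H. Jafarnejadsani, "Distributed detection of adversarial attacks for resilient cooperation of multi-robot systems with intermittent communication," arXiv:2410.04547, 2024.

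[2] D. Efimov and A. Fradkov, "Design of impulsive adaptive observers for improvement of persistency of excitation," *Int. J. Adapt. Control Signal Process.*, vol. 29, 2015.

[3] V. Cichella *et al.*, "Cooperative path following of multiple multirotors over time-varying networks," *IEEE Trans. Autom. Sci. Eng.*, vol. 12, 2015.

[4] B. D. O. Anderson, G. Shi, and J. Trumpf, "Convergence and state reconstruction of time-varying multi-agent systems from complete observability theory," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] N. R. Chowdhury and S. Sukumar, "Persistence based analysis of consensus protocols for dynamic graph networks," arXiv:1404.1168, 2014.

[6] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[7] F. Ancona, M. Bentaibi, and F. Rossi, "Exponential convergence of multiagent systems with lack of connection," arXiv:2510.11334, 2025.

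[8] C. Cicolani, E. Continelli, and C. Pignotti, "Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs," arXiv:2608.27263, 2026.

[9] T. Sauerwald and L. Zanetti, "Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities," arXiv:1903.01342, 2019.

[10] J.-C. Mourrat and F. Otto, "Anchored Nash inequalities and heat kernel bounds for static and dynamic degenerate environments," arXiv:1503.08280, 2015.

[11] T. Fritz and N. Rivera, "Dynamics from iterated averaging," arXiv:2508.21416, 2025.

[12] T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert, "Clusterpath: An algorithm for clustering using convex fusion penalties," in *Proc. Int. Conf. Machine Learning*, 2011.

[13] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[14] D. Albritton, S. Armstrong, J.-C. Mourrat, and M. Novack, "Variational methods for the kinetic Fokker–Planck equation," *Analysis & PDE*, vol. 17, 2024.

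[15] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, 1965.
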